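\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Exact Moment Conditions in the Strong Law for $u$-statistics with Stationary Random Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider $u$-statistics of order $p\geq 2$ of i.i.d.\ observations in which each summand is multiplied by the product of the weights of its arguments. The weights $w_i$ are stationary, ergodic and independent of the observations. For nondecreasing $\phi,\psi\geq 1$, we show that the conditions $E|w_1|\phi(|w_1|)<\infty$ on the weights and $E|h|\psi(|h|)<\infty$ on the kernel guarantee the strong law of large numbers if and only if
$\liminf_{x\to\infty}\phi(x)^2\psi(x)/\log\log x>0$.
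Thus first moments, which suffice for $p=1$, do not suffice for any $p\geq2$, and the weakest such condition on the weights that covers all integrable kernels is $L\sqrt{\log\log L}$. The weights in our counterexamples are mixing and integer valued, and all their products over distinct indices have mean one.
\end{abstract}

\section{Introduction}

The aim of this paper is to find out how far a $u$-statistic can be randomly weighted without losing its strong law of large numbers. Cs\"org\H{o} and Nasari \cite{CN} write a bootstrap $u$-statistic as a normalized sum of the terms $w_iw_jh(X_i,X_j)$, with weights independent of the data, and study it by conditioning on the weights. A theme of their work is that weighting should require nothing of the observations beyond the classical assumptions. In particular, their Theorem 2.3 asserts a strong law for symmetric arrays of identically distributed weighted summands, under a first moment and with no independence.

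Some ergodicity has to be added to that statement, since all the summands could equal one non-degenerate random variable. It is natural, then, to let the observations be i.i.d.\ and the weights be stationary and ergodic. Under first moments, the averages of $w_iw_j$ converge by Birkhoff's theorem, and those of $h(X_i,X_j)$ converge by Hoeffding's. The two arrays are independent, so one expects the averages of their products to converge as well.

We show that these averages can be almost surely unbounded, and we determine exactly how much more integrability is needed to prevent this. For instance, for $a,b\geq0$ and every order $p\geq2$, the strong law holds for all such weights in $L(\log\log L)^a$ and all kernels in $L(\log\log L)^b$ if and only if
\[
2a+b\geq 1 .
\]
The positive half of this result uses no mixing assumption on the weights and no continuity of the kernel.

Section \ref{sec:slln} contains the strong laws. Section \ref{sec:sharp} gives the counterexample and the resulting characterization. Section \ref{sec:remarks} has remarks on $v$-statistics and on what remains true under first moments. The proofs are in Section \ref{sec:proofs}, with one routine estimate left to the Appendix.

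\section{Strong laws of large numbers for randomly weighted $u$-statistics}\label{sec:slln}

The strong law for $u$-statistics with an integrable kernel is due to Hoeffding \cite{Hoeffding}; see also Berk \cite{Berk}. Applied to the pairs $(w_i,X_i)$, it covers i.i.d.\ integrable weights. Non-random weights were studied by Nasari \cite{Nasari} and, in the uniformly bounded case, by Ha \emph{et al.} \cite{HHL}. For stationary weights one may apply to $(w_i,X_i)$ the strong laws for $u$-statistics of stationary sequences. Of these, the theorem of Aaronson \emph{et al.} \cite{Aaronson} requires a kernel dominated by a product of integrable functions, together with discreteness, continuity or absolute regularity. That of Arcones \cite{Arcones1} requires absolute regularity and more than a first moment.

Throughout, $X_1,X_2,\ldots$ are i.i.d.\ observations, and $h$ is a symmetric measurable kernel of order $p$. We write $h$ also for $h(X_1,\ldots,X_p)$, assume $E_X|h|<\infty$, and put $\theta=E_Xh$. The real weights $w_i$ are independent of the observations. The laws of the observations and of the weights are $P_X$ and $P_w$, and $P_{X,w}=P_X\times P_w$. Stationary weights are indexed by $\mathbb Z$, which is no loss of generality.

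Let $[n]=\{1,\ldots,n\}$. For a finite set $I$ of positive integers, let $w_I=\prod_{i\in I}w_i$ and $X_I=(X_i)_{i\in I}$. The weighted $u$-statistic is
\[
U_n=\binom np^{-1}\sum_{J\subset[n],\ |J|=p}w_J\,h(X_J).
\]

Our first result concerns a fixed realization of the weights. For $1\leq q\leq p$ and $x\geq0$, put
\begin{align*}
h_q(x_1,\ldots,x_q)&=E_X|h(x_1,\ldots,x_q,X_{q+1},\ldots,X_p)|,\\
Q_q(x)&=\sum_{|I|=q}\min\Big\{1,\Big(\frac{x\,w_I}{(\max I)^q}\Big)^2\Big\},
\end{align*}
where the sum is over all sets of $q$ positive integers.

\begin{thm}\label{thm:fixed}
Let $w_1,w_2,\ldots$ be real numbers such that $n^{-1}\sum_{i\leq n}w_i\to\mu$ and $n^{-1}\sum_{i\leq n}|w_i|$ has a finite limit. If
\begin{equation}\label{eq:Qcond}
E_X\,Q_q\big(h_q(X_1,\ldots,X_q)\big)<\infty,\qquad 1\leq q\leq p,
\end{equation}
then $U_n\to\mu^p\theta$ a.s.-$P_X$.
\end{thm}

Condition (\ref{eq:Qcond}) is modelled on the counting condition of Jamison \emph{et al.} \cite{JOP} for weighted means. The proof follows the method of Etemadi \cite{Etemadi}; cf.\ also Arcones \cite{Arcones2} for $u$-statistics. The main work lies in verifying (\ref{eq:Qcond}) for stationary weights, whose products need not even be integrable.

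From now on, $\phi,\psi:[0,\infty)\to[1,\infty)$ are nondecreasing functions. We consider the moment conditions
\begin{equation}\label{eq:moments}
E_w|w_1|\phi(|w_1|)<\infty,\qquad E_X|h|\psi(|h|)<\infty .
\end{equation}

\begin{thm}\label{thm:slln}
Suppose that
\begin{equation}\label{eq:C}
\liminf_{x\to\infty}\frac{\phi(x)^2\,\psi(x)}{\log\log x}>0 .
\end{equation}
Let the weights be strictly stationary and ergodic, and let (\ref{eq:moments}) hold. Then, whatever the order $p$,
\begin{equation}\label{eq:slln}
U_n\to (E_ww_1)^p\,\theta\quad a.s.\text{-}P_{X,w}.
\end{equation}
\end{thm}

\begin{remark}
The class $L\log\log L$ occurs in the theorem of Demeter and Quas \cite{DQ} recalled in the next section. As is usual in such counting problems, we split the weights according to their dyadic size. We then follow the proportions of the various sizes across time scales as a vector valued martingale, and bound its variation by an entropy. For the latter idea, in the setting of martingales of probability vectors, see Neyman \cite{Neyman}. Only second order increments contribute. This is why $\phi$ is squared in (\ref{eq:C}) for every $p$.
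\end{remark}

\section{Sharpness of the moment conditions}\label{sec:sharp}

When $p=1$, the sequence $w_ih(X_i)$ is stationary and ergodic, so first moments give (\ref{eq:slln}). In that case a difficulty arises only if one null set of weights has to serve for all integrable kernels at once. This leads to the question, raised by Assani \cite{Assani}, whether $\#\{i\geq1: x|w_i|\geq i\}=O(x)$ a.s. Demeter and Quas \cite{DQ} proved that it is so for weights in $L\log\log L$. Assani \emph{et al.} \cite{ABM} showed that it can fail for integrable weights. Their construction, which superposes sparse large values living on many time scales, is the closest relative of ours.

For $p\geq2$ we show that the strong law can fail for one fixed kernel, under the joint law. Counterexamples for $u$-statistics of stationary sequences were given in \cite{Aaronson} and by Dehling \emph{et al.} \cite{DGV}, using kernels adapted to the dependence between the observations. Here the kernel sees only i.i.d.\ observations, and dependence enters only through the product $w_J$.

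\begin{thm}\label{thm:example}
Suppose that (\ref{eq:C}) fails, and let the observations be uniform on $[0,1)$. Then there is a strictly stationary sequence of nonnegative integer valued weights with the following properties.
\\
(a) It is mixing in the sense of ergodic theory, $E_ww_1\phi(w_1)<\infty$, and $E_ww_I=1$ for every finite set $I$.
\\
(b) For every $p\geq2$ there is a symmetric kernel $h\geq0$ of order $p$ such that $E_Xh\psi(h)<\infty$ and
\[
\limsup_{n\to\infty}U_n=+\infty\quad a.s.\text{-}P_{X,w}.
\]
\end{thm}

By (a), every summand $w_Jh(X_J)$ has the same finite mean, and averaging $U_n$ over the weights gives back the ordinary $u$-statistic. Theorems \ref{thm:slln} and \ref{thm:example} together yield the following characterization.

\begin{corollary}\label{cor}
Fix $p\geq2$. The strong law (\ref{eq:slln}) holds for all stationary ergodic weights, i.i.d.\ observations and kernels satisfying (\ref{eq:moments}) if and only if (\ref{eq:C}) holds. In particular:
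\\
(a) for $\psi\equiv1$, the condition is $\liminf_{x\to\infty}\phi(x)/\sqrt{\log\log x}>0$;
\\
(b) for $\phi\equiv1$, the condition is $\liminf_{x\to\infty}\psi(x)/\log\log x>0$;
\\
(c) for $\phi=\ell^a$ and $\psi=\ell^b$, where $\ell(x)=\log\log(x+e^e)$ and $a,b\geq0$, the condition is $2a+b\geq1$.
\end{corollary}

\section{Remarks on $v$-statistics and on first moments}\label{sec:remarks}

In this section the weights are stationary, ergodic and integrable, with mean $\mu$.

\begin{remark}
Let $p=2$ and $V_n=n^{-2}\sum_{i,j\leq n}w_iw_jh(X_i,X_j)$. Corollary \ref{cor} holds for $V_n$ over the kernels with $E_X|h(X_1,X_1)|^{1/2}<\infty$. Indeed, $z_i=|w_i||h(X_i,X_i)|^{1/2}$ is then stationary and integrable, so that
\[
\Big|V_n-\frac{n-1}{n}U_n\Big|\leq\frac{\max_{i\leq n}z_i}{n}\cdot\frac1n\sum_{i\leq n}z_i\to0\quad a.s.\text{-}P_{X,w}.
\]
The kernel of Theorem \ref{thm:example} may be set to zero on the diagonal.
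\end{remark}

\begin{remark}
Corollary \ref{cor} concerns moment classes, and particular weights may do better. Let $p=2$, and suppose that the products $w_iw_j$, $i\neq j$, are identically distributed and integrable. Since $\sum_{j\geq1}j^{q-1}\min(1,z^2j^{-2q})\leq C_qz$ for $z\geq0$, we have $E_wQ_q(x)\leq Cx$ for $q=1,2$. Theorem \ref{thm:fixed} then gives (\ref{eq:slln}) for every integrable kernel. This is a valid form of Theorem 2.3 of \cite{CN}. By Theorem \ref{thm:example}, identical distribution of the products cannot be relaxed to equality of their means.
\end{remark}

\begin{remark}
Conditional convergence in probability, the mode used in Theorem 2.2 of \cite{CN}, needs only first moments. In fact $E_X|U_n-\mu^p\theta|\to0$ a.s.-$P_w$. For bounded $h$ this follows from (\ref{eq:sym}) below and from $\mathrm{Var}_X\,U_n=O(n^{-1}\max_{i\leq n}|w_i|)$. The general case follows by approximating $h$ in $L^1$.
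\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:fixed}}

Put $S_n=\binom npU_n$, $M=\sup_nn^{-1}\sum_{i\leq n}|w_i|$ and $\beta_n=n^{-1}\max_{i\leq n}|w_i|$. The assumptions give $M<\infty$ and $\beta_n\to0$. For $B\subset[n]$ and $r\geq1$, bounding the terms with a repeated index gives
\begin{equation}\label{eq:sym}
\Big|\,r!\sum_{J\subset B,\ |J|=r}w_J-\Big(\sum_{i\in B}w_i\Big)^r\Big|\leq\binom r2\beta_nM^{r-1}n^r .
\end{equation}
For $1\leq|I|\leq p$ let $z_I=|w_I|h_{|I|}(X_I)$, and define
\[
Y_{n,J}=w_Jh(X_J)\prod_{\emptyset\neq I\subset J}\mathbf 1\{z_I\leq n^{|I|}\},
\qquad S_n'=\sum_{J\subset[n],\ |J|=p}Y_{n,J}.
\]
By (\ref{eq:Qcond}) and the Borel--Cantelli lemma, a.s.\ only finitely many $I$ satisfy $z_I>(\max I)^{|I|}$. All the $z_I$ are a.s.\ finite. Hence a.s.\ $S_n=S_n'$ for all large $n$.

If $I\subset[n]$ and $z_I>n^{|I|}$, then $\beta_n^{|I|}h_{|I|}(X_I)>1$. Therefore, by dominated convergence,
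\[
\Big|E_XS_n'-\theta\sum_Jw_J\Big|\leq(Mn)^p\sum_{\emptyset\neq I\subset[p]}E_X\big[|h|;\ \beta_n^{|I|}h_{|I|}(X_I)>1\big]=o(n^p).
\]
In view of (\ref{eq:sym}), $n^{-p}E_XS_n'\to\mu^p\theta/p!$.

The variables $Y_{n,J}$ are bounded, and those with disjoint index sets are independent. Suppose that $J\cap J'=I$ with $|I|=q\geq1$. Then $Y_{n,J}$ and $Y_{n,J'}$ are conditionally independent given $X_I$, and
\[
|E_X(Y_{n,J}\mid X_I)|\leq|w_{J\setminus I}|\,z_I\mathbf 1\{z_I\leq n^q\}.
\]
Their covariance is thus at most $|w_{J\setminus I}w_{J'\setminus I}|\,E_X[z_I^2;z_I\leq n^q]$. On summing,
\[
n^{-2p}\,\mathrm{Var}_XS_n'\leq\sum_{q=1}^pM^{2(p-q)}\sum_{I\subset[n],\ |I|=q}n^{-2q}E_X[z_I^2;z_I\leq n^q].
\]
Fix $\rho>1$ and let $n_k=\lceil\rho^k\rceil$. For $|I|=q$, summing a geometric series gives
\[
\sum_{k:\ n_k\geq\max I}n_k^{-2q}z_I^2\,\mathbf 1\{z_I\leq n_k^q\}\leq C_{\rho,q}\min\Big\{1,\frac{z_I^2}{(\max I)^{2q}}\Big\}.
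\]
So (\ref{eq:Qcond}) implies $\sum_kn_k^{-2p}\,\mathrm{Var}_XS'_{n_k}<\infty$. It follows that $n_k^{-p}S_{n_k}\to\mu^p\theta/p!$ a.s.

The same argument applies to the sums $\bar S_n$ formed with $|w_i|$ and $|h|$. Hence $n_k^{-p}\bar S_{n_k}$ converges a.s.\ to a finite constant $\bar c$ that does not depend on $\rho$. For $n_k\leq n\leq n_{k+1}$,
\[
|S_n-S_{n_k}|\leq\bar S_{n_{k+1}}-\bar S_{n_k}=\big(\bar c\,(\rho^p-1)+o(1)\big)n_k^p .
\]
Letting $\rho\downarrow1$ along a sequence completes the proof. $\square$

\subsection{Proof of Theorem \ref{thm:slln}}

By Birkhoff's theorem, Fubini's theorem and Theorem \ref{thm:fixed}, it suffices to verify (\ref{eq:Qcond}) a.s.-$P_w$. Fix $q\leq p$.

\medskip\noindent
\emph{Step 1: reduction to a counting estimate.}
Let $e_i$ be the least integer $s\geq0$ with $|w_i|\leq2^s$. For integers $s,L\geq0$, put
\[
\phi_s=\min\{\phi(2^{s-1}),s+1\},\quad \nu_s=2^sP_w(e_0=s),\quad
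\chi(L)=\max_{0\leq s\leq L}\frac{\log(s+3)}{\phi_s^2}.
\]
The sequence $\phi_s$ is nondecreasing with $\phi_0=1$, and
\begin{equation}\label{eq:nu}
\sum_{s\geq0}\phi_s\nu_s\leq1+2E_w|w_1|\phi(|w_1|)<\infty .
\end{equation}
Moreover,
\begin{equation}\label{eq:chi}
1\leq\chi(L)\leq C\psi(2^{L-1}),\qquad \chi(L+r)\leq(1+r)\chi(L),\quad r=0,1,\ldots
\end{equation}
The bound by $\psi$ follows from (\ref{eq:C}). The last bound follows from the monotonicity of $\phi_s$ and from $\log(L+r+3)\leq(1+r)\log(L+3)$.

Let $\lambda=2^c$, where $c$ is a positive integer. Let $\Omega_\lambda$ be the event that
\[
\sum_{i\in B}2^{e_i}\phi_{e_i}\leq\lambda|B|\quad\text{for every finite interval $B\subset\mathbb Z$ containing $0$}.
\]
By (\ref{eq:nu}) and the maximal ergodic theorem, applied in both directions of time, $P_w(\Omega_\lambda)\to1$ as $\lambda\to\infty$. We now fix $\lambda$. Constants $C$ may depend on $q,\lambda,\phi,\psi$ and the law of the weights, but on nothing else.

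For a set $I$ of $q$ positive integers, define the integer $k(I)\geq1$ by $2^{k(I)-2}<\max I\leq2^{k(I)-1}$, and put
\[
L(I)=\sum_{i\in I}\big(k(I)+c-e_i\big).
\]
On $\Omega_\lambda$ every term of this sum is nonnegative, as is seen by taking $B=[0,2^{k(I)})$. Also $|w_I|/(\max I)^q\leq2^{q(c+2)-L(I)}$. Let $N_L$ be the number of sets $I$ with $L(I)=L$. We shall prove that
\begin{equation}\label{eq:key}
E_w[N_L;\Omega_\lambda]\leq C\,2^L\chi(L),\qquad L\geq0 .
\end{equation}

Assume (\ref{eq:key}) for the moment. For $x\geq1$, (\ref{eq:chi}) then gives
\begin{align*}
E_w[Q_q(x);\Omega_\lambda]&\leq C\sum_{L\geq0}2^L\chi(L)\min(1,x^24^{-L})\\
&\leq Cx\,\chi(\lfloor\log_2x\rfloor)\leq Cx\,\psi(x/2).
\end{align*}
The function $\Psi(x)=\int_0^x\psi(t)\,dt$ is convex, and $\frac x2\psi(x/2)\leq\Psi(x)\leq x\psi(x)$. As $Q_q$ is nondecreasing, $E_w[Q_q(x);\Omega_\lambda]\leq C(1+\Psi(x))$ for all $x\geq0$. By Fubini's theorem and the conditional Jensen inequality,
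\[
E_w\big[E_XQ_q(h_q);\Omega_\lambda\big]\leq C\big(1+E_X\Psi(|h|)\big)<\infty .
\]
Letting $\lambda\to\infty$, we obtain (\ref{eq:Qcond}) a.s.-$P_w$. It remains to prove (\ref{eq:key}).

\medskip\noindent
\emph{Step 2: a martingale.}
Fix $L$. Let $\mathcal T$ be the set of vectors $\mathbf s=(s_1,\ldots,s_q)$ of nonnegative integers for which there is an integer $k\geq1$ with
\[
\sum_{r=1}^q(k+c-s_r)=L,\qquad k+c-s_r\geq0\ \text{ for all } r.
\]
This $k$ is unique, and we denote it by $k(\mathbf s)$. Any two coordinates of $\mathbf s\in\mathcal T$ differ by at most $L$. On $\Omega_\lambda$,
\begin{equation}\label{eq:NL}
N_L\leq\sum_{\mathbf s\in\mathcal T}\ \prod_{r=1}^q\#\{1\leq i\leq2^{k(\mathbf s)-1}:e_i=s_r\}.
\end{equation}

Fix $m\geq1$. Let $\zeta$ be uniform on $\{0,\ldots,2^m-1\}$ and independent of the weights, and let $E$ denote expectation over the weights and $\zeta$. For $0\leq k\leq m$, put
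\begin{align*}
B_k&=\big\{i\in\mathbb Z:\lfloor(i+\zeta)/2^k\rfloor=\lfloor\zeta/2^k\rfloor\big\},\\
Z_s(k)&=2^{s-k}\,\#\{i\in B_k:e_i=s\}.
\end{align*}
Thus $B_k$ is an interval of length $2^k$ containing $0$, and $EZ_s(k)=\nu_s$.

By stationarity, the shifted sequence $e'=(e_{j-\zeta})_{j\in\mathbb Z}$ is independent of $\zeta$. The $\sigma$-fields $\mathcal G_k=\sigma(e',\lfloor\zeta/2^k\rfloor)$ increase as $k$ decreases, and $Z_s(k)$ is $\mathcal G_k$-measurable. Given $\mathcal G_k$, the interval $B_{k-1}+\zeta$ is either half of $B_k+\zeta$ with probability $1/2$. Hence the increments $\Delta_s(k)=Z_s(k-1)-Z_s(k)$ satisfy
\begin{equation}\label{eq:mart}
E(\Delta_s(k)\mid\mathcal G_k)=0,\qquad|\Delta_s(k)|\leq Z_s(k).
\end{equation}

Let $\kappa_k$ be the indicator of the event that $\sum_s\phi_sZ_s(k')\leq\lambda$ for all $k\leq k'\leq m$. It is $\mathcal G_k$-measurable, it equals $1$ on $\Omega_\lambda$, and $\kappa_{k-1}\leq\kappa_k$. Write $\Pi_{\mathbf s}(k)=\prod_{r}Z_{s_r}(k)$.

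Suppose that $k=k(\mathbf s)\leq m$. The event $\{2^{k-1}\in B_k\}$ has probability $1/2$ and is independent of the weights. On this event, the product in (\ref{eq:NL}) is at most $\prod_r2^{k-s_r}Z_{s_r}(k)\leq2^L\Pi_{\mathbf s}(k)$. Its expectation over $\Omega_\lambda$ is therefore at most $2^{L+1}E\kappa_k\Pi_{\mathbf s}(k)$. So (\ref{eq:key}) follows by monotone convergence once we show that, uniformly in $m$,
\begin{equation}\label{eq:Sigma}
\Sigma:=\sum_{\mathbf s\in\mathcal T,\ k(\mathbf s)\leq m}E\,\kappa_{k(\mathbf s)}\Pi_{\mathbf s}(k(\mathbf s))\leq C\chi(L).
\end{equation}

\medskip\noindent
\emph{Step 3: only second order increments contribute.}
Expand $\Pi_{\mathbf s}(k-1)=\prod_r(Z_{s_r}(k)+\Delta_{s_r}(k))$. By (\ref{eq:mart}), the terms with exactly one increment have conditional mean zero. In a term with at least two increments, we keep two of them and bound the others by (\ref{eq:mart}). This gives
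\begin{align*}
E\kappa_{k-1}\Pi_{\mathbf s}(k-1)&\leq E\kappa_k\Pi_{\mathbf s}(k-1)\\
&\leq E\kappa_k\Pi_{\mathbf s}(k)+2^q\sum_{a<b}E\,\kappa_k|\Delta_{s_a}(k)\Delta_{s_b}(k)|\prod_{r\neq a,b}Z_{s_r}(k).
\end{align*}
Sum this over $k(\mathbf s)<k\leq m$, and then over $\mathbf s$. Since $\sum_sZ_s(k)\leq\lambda$ when $\kappa_k=1$, we obtain
\begin{equation}\label{eq:W}
\Sigma\leq\lambda^q+CW,\qquad W=\sum_{k=1}^mE\,\kappa_k\sum_{|s-t|\leq L}|\Delta_s(k)\Delta_t(k)| .
\end{equation}

Put $\gamma_s=(1+s\wedge L)^{-3}$, where $s\wedge L=\min(s,L)$. For a given $k$, put $v_s=\phi_{s\wedge L}(Z_s(k)+\gamma_s)$. Recall that $\phi_t\leq t+1$. When $\kappa_k=1$, we have for every $s$
\[
\sum_{t:\,|t-s|\leq L}v_t\leq\lambda+\sum_{t\geq0}\frac1{(1+t)^2}+\frac{2L+1}{(1+L)^2}\leq\lambda+3 .
\]
The inequality $2|\Delta_s\Delta_t|\leq\Delta_s^2v_t/v_s+\Delta_t^2v_s/v_t$ now yields
\begin{equation}\label{eq:schur}
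W\leq(\lambda+3)\sum_{s\geq0}\frac1{\phi_{s\wedge L}}\sum_{k=1}^mE\,\frac{\kappa_k\Delta_s(k)^2}{Z_s(k)+\gamma_s}.
\end{equation}

\medskip\noindent
\emph{Step 4: the entropy bound.}
Fix $s$, and let $F(z)=(z+\gamma_s)\log(1+z/\gamma_s)-z$ for $z\geq0$. Then $0\leq F(z)\leq z\log(1+z/\gamma_s)$ and $F''(z)=1/(z+\gamma_s)$. By Taylor's formula,
\[
F(z+\delta)-F(z)-F'(z)\delta\geq\frac{\delta^2}{4(z+\gamma_s)},\qquad|\delta|\leq z .
\]
Apply this to each step of the stopped martingale
\[
\tilde Z(k)=\kappa_mZ_s(m)+\sum_{k<k'\leq m}\kappa_{k'}\Delta_s(k').
\]
It equals $Z_s(k)$ when $\kappa_k=1$. By (\ref{eq:mart}), it takes values in $[0,2\lambda]$ and has mean at most $\nu_s$. Hence
\[
\sum_{k=1}^mE\,\frac{\kappa_k\Delta_s(k)^2}{Z_s(k)+\gamma_s}\leq4EF(\tilde Z(0))\leq4\nu_s\log\Big(1+\frac{2\lambda}{\gamma_s}\Big)\leq C\nu_s\log(3+s\wedge L).
\]
By definition, $\log(3+s\wedge L)\leq\chi(L)\phi_{s\wedge L}^2$. So (\ref{eq:schur}) and (\ref{eq:nu}) give
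\[
W\leq C\chi(L)\sum_s\nu_s\phi_{s\wedge L}\leq C\chi(L).
\]
Together with (\ref{eq:W}) and $\chi\geq1$, this proves (\ref{eq:Sigma}), and hence the theorem. $\square$

\subsection{Proof of Theorem \ref{thm:example}}

The weights are built in generations $g=1,2,\ldots$ Each generation consists of two families of rare large weights. Their logarithms are moved in opposite directions by $K$ Markov chains with widely separated time scales. The chains that have not yet moved cancel in a product of weights from the two families. This allows all $K$ time scales to act on one non-random value of the kernel.

\medskip\noindent
\emph{Step 1: parameters.}
For an integer $K\geq1$, let $D(K)=2\cdot64^K$ and $x(K)=8^{D(K)}$. If $x$ is large and $x(K)\leq x<x(K+1)$, then $\log\log x\leq5K$. Since $\phi$ and $\psi$ are nondecreasing and (\ref{eq:C}) fails, it follows that
\[
\liminf_{K\to\infty}\ \phi(x(K))^2\psi(x(K))/K=0.
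\]
We can therefore choose integers $K_g$ such that, with $x_g=x(K_g)$,
\[
K_g\geq16^g\phi(x_g)^2\psi(x_g).
\]
Put $D_g=D(K_g)$, $y_g=4^{D_g}$, $\varepsilon_g=2^{-g-1}/\phi(x_g)$ and $\eta_g=2^{-g}/\psi(x_g)$. Then
\begin{equation}\label{eq:param}
2\sum_g\varepsilon_g\leq1,\qquad\varepsilon_g\geq1/K_g,\qquad gy_g\leq x_g,\qquad\eta_g\varepsilon_g^2K_g\geq2^{g-2}.
\end{equation}

\medskip\noindent
\emph{Step 2: the weights.}
Choose intervals $\Lambda_g^\tau\subset[0,1)$ of length $\varepsilon_g$, for $g\geq1$ and $\tau=\pm1$, all mutually disjoint. We describe one generation and drop the index $g$.

For $1\leq j\leq K$ let $d_j=8^{K+j}$, and for $u\in\{-1,1\}^K$ let $d(u)=\sum_jd_ju_j$. Then
\begin{equation}\label{eq:d}
\sum_{r<j}d_r\leq d_j/7,\qquad|d(u)|\leq D .
\end{equation}
For each $u$ and $\tau$, choose a subinterval $\Lambda^\tau(u)\subset\Lambda^\tau$ of length
\[
|\Lambda^\tau(u)|=\varepsilon\,2^{-D-\tau d(u)}.
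\]
For $1\leq j\leq K$, let $(\sigma_j(i))_{i\in\mathbb Z}$ be the stationary Markov chain on $\{-1,1\}$ that changes sign at each step with probability
\[
\alpha_j=2^{-2D-d_j/2}.
\]
Write $\sigma(i)=(\sigma_1(i),\ldots,\sigma_K(i))$. Let $(T_i)_{i\in\mathbb Z}$ be i.i.d.\ uniform on $[0,1)$ and common to all generations. The sequence $(T_i)$ and all the chains of all generations are mutually independent.

If $T_i$ lies in none of the intervals $\Lambda_g^\tau$, put $w_i=1$. If $T_i$ lies in the interval $\Lambda^\tau$ of some generation, put, with the parameters and chains of that generation,
\[
w_i=2^{D+\tau d(\sigma(i))}\,\mathbf 1\{T_i\in\Lambda^\tau(\sigma(i))\}.
\]
By (\ref{eq:d}), the weights of generation $g$ are integers in $[0,y_g]$. Given the chains, the weights are independent. Each has conditional mean $1$, because each $\Lambda^\tau_g$ contributes exactly its length to that mean. Thus $E_ww_I=1$ for every finite $I$. Also,
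\[
E_ww_1\phi(w_1)\leq\phi(1)+2\sum_g\varepsilon_g\phi(x_g)<\infty .
\]
A countable product of mixing stationary processes is mixing, and the weights are a coordinatewise function of such a product. This proves (a).

\medskip\noindent
\emph{Step 3: many pairs have a large product.}
Within a generation, say that $i$ has \emph{type} $(\tau,u)$ if $\sigma(i)=u$ and $T_i\in\Lambda^\tau(u)$. Such an index has weight $2^{D+\tau d(u)}$. Let $G_g$ be the event that, in generation $g$,
\begin{equation}\label{eq:G}
\#\{1\leq i\leq2^{2D+t}:i\text{ has type }(\tau,u)\}\geq\tfrac12\,2^{2D+t}\,2^{-j}\,|\Lambda^\tau(u)|
\end{equation}
for every $1\leq j\leq K$, every integer $t\in[3d_j/4,2d_j]$, both signs $\tau$, and every $u$ with $u_r=\sigma_r(0)$ for all $r>j$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:G}
$P_w(G_g)\to1$ as $g\to\infty$.
\end{lemma}

By Fatou's lemma, a.s.\ infinitely many of the events $G_g$ occur.

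Suppose that $G_g$ occurs, and fix $j\leq K$. There are $4^{j-1}$ pairs $(u,v)$ with
\[
u_j=1,\qquad v_j=-1,\qquad u_r=v_r=\sigma_r(0)\ \text{ for } r>j .
\]
For such a pair, $t=(d(u)-d(v))/2$ is an integer in $[6d_j/7,8d_j/7]$, by (\ref{eq:d}). Let $1\leq i,i'\leq2^{2D+t}$ have types $(1,u)$ and $(-1,v)$, respectively. Then $w_iw_{i'}=2^{2D+2t}$, so $I=\{i,i'\}$ satisfies
\begin{equation}\label{eq:large}
y_gw_I=2^{4D+2t}\geq(\max I)^2 .
\end{equation}
By (\ref{eq:G}), the number of these sets $I$ is at least
\[
\tfrac14\,2^{4D+2t}\,4^{-j}\,\varepsilon_g^2\,2^{-2D-2t}=4^{-j-1}\varepsilon_g^2y_g .
\]

Different triples $(j,u,v)$ give different sets $I$. Indeed, the types of the two elements of $I$ determine $u$ and $v$, and $j$ is the last coordinate in which these differ. Let $\mathcal P_g$ be the finite family of all the sets so obtained. Summing over $(u,v)$ and $j$, we get
\begin{equation}\label{eq:Pg}
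\#\mathcal P_g\geq K_g\varepsilon_g^2y_g/16 .
\end{equation}
If $G_g$ does not occur, let $\mathcal P_g$ be empty. The families $\mathcal P_g$ are disjoint, because the intervals $\Lambda^\tau_g$ are.

\medskip\noindent
\emph{Step 4: the kernel.}
Choose disjoint intervals $\Gamma_g\subset[0,1)$ of lengths $\eta_g/(gy_g)$. Let $f=gy_g$ on $\Gamma_g$, and $f=0$ outside these intervals. With $\oplus$ denoting addition modulo $1$, put
\[
h(z_1,\ldots,z_p)=\max_{a<b}f(z_a\oplus z_b).
\]
This kernel does not depend on the realization of the weights. By (\ref{eq:param}),
\[
E_Xh\psi(h)\leq\binom p2\sum_g\eta_g\psi(x_g)<\infty .
\]

Fix a realization of the chains and of $(T_i)$ for which infinitely many $G_g$ occur and $n^{-1}\sum_{i=1}^nw_i\to1$. Almost every realization has these properties. For $I=\{i,i'\}\in\mathcal P_g$, let $A_I=\{X_i\oplus X_{i'}\in\Gamma_g\}$.

The variables $X_i\oplus X_{i'}$, $i<i'$, are uniform and pairwise independent, since each of two distinct pairs contains an index that is missing from the other. Hence the events $A_I$ are pairwise independent under $P_X$. Whenever $G_g$ occurs, (\ref{eq:Pg}) and (\ref{eq:param}) give
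\[
\sum_{I\in\mathcal P_g}P_X(A_I)\geq\frac{\eta_g\varepsilon_g^2K_g}{16g}\geq\frac{2^{g-6}}{g}.
\]
Among pairwise independent events whose probabilities have an infinite sum, a.s.\ infinitely many occur (Erd\H{o}s and R\'enyi \cite{ER}). So a.s.-$P_X$ there is an infinite sequence of distinct sets $I$ for which $A_I$ occurs. Along this sequence, both $n=\max I$ and the generation $g$ of $I$ tend to infinity.

For such an $I$, keep only the summands of $U_n$ with $J\supset I$. By (\ref{eq:large}),
\[
\binom npU_n\geq gn^2\sum_{J'\subset[n]\setminus I,\ |J'|=p-2}w_{J'}=(1+o(1))\,\frac{g\,n^p}{(p-2)!}.
\]
The equality is trivial for $p=2$. For $p>2$ it follows from (\ref{eq:sym}) and $\max_{1\leq i\leq n}w_i=o(n)$. Thus $U_n\to\infty$ along the sequence, which proves (b). $\square$

\section*{Appendix}

We prove Lemma \ref{lem:G}. Fix $j\leq K$. For $r>j$ we have $\alpha_r\leq2^{-2D-4d_j}$. The probability that some chain $\sigma_r$ with $r>j$ changes sign between the times $0$ and $2^{2D+2d_j}$ is therefore at most $K2^{-2d_j}$.

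Now fix a sign $\tau$, a non-random $u\in\{-1,1\}^K$ and an integer $t\in[3d_j/4,2d_j]$. Put $n=2^{2D+t}$ and
\[
Y_i=\mathbf 1\{\sigma_r(i)=u_r\text{ for all }r\leq j,\ \ T_i\in\Lambda^\tau(u)\}.
\]
If no chain $\sigma_r$ with $r>j$ changes sign in the above period, and $u_r=\sigma_r(0)$ for $r>j$, then the left side of (\ref{eq:G}) equals $\sum_{i=1}^nY_i$. The right side is $n\pi/2$, where, by (\ref{eq:param}) and (\ref{eq:d}),
\[
\pi=E_wY_i=2^{-j}|\Lambda^\tau(u)|\geq K^{-1}2^{-K-2D}.
\]
For $i\neq i'$,
\begin{align*}
\mathrm{Cov}(Y_i,Y_{i'})&=\pi^2\Big\{\prod_{r\leq j}\big(1+(1-2\alpha_r)^{|i-i'|}\big)-1\Big\}\\
&\leq\pi^22^K(1-2\alpha_j)^{|i-i'|}.
\end{align*}
Hence $\mathrm{Var}\sum_{i=1}^nY_i\leq n\pi+n\pi^22^K/\alpha_j$. By Chebyshev's inequality,
\[
P_w\Big(\sum_{i=1}^nY_i<\frac{n\pi}2\Big)\leq\frac4{n\pi}+\frac{4\cdot2^K}{n\alpha_j}\leq8K2^K2^{-d_j/4}.
\]
For each $j$ there are at most $4d_j2^K$ choices of $(\tau,u,t)$. Consequently,
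\[
1-P_w(G_g)\leq\sum_{j=1}^K\big(K2^{-2d_j}+32K4^Kd_j2^{-d_j/4}\big).
\]
This tends to zero, because $d_j\geq8^{K+1}$ and $K=K_g\to\infty$. $\square$

\end{document}
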